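# TIGHT BOUNDS FOR THE COST OF OVERSHOOT IN STEP-SIZE ACCELERATION OF GD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long steps accelerate gradient descent (GD), but they can raise the function value and the gradient norm along the way. We determine the cost of controlling these overshoots, for deterministic predefined schedules on $L$-smooth, $\mu$-strongly convex functions of unrestricted dimension. Let $\kappa=L/\mu\ge2$ and $\nu=\log_{1+\sqrt2}2\approx0.786$. The optimal worst-case *sum* of the relative function value gaps over all iterates is $\Theta(\kappa^{(1+\nu)/(3-\nu)})\approx\Theta(\kappa^{0.807})$. For relative squared gradient norms, it is $\Theta(\kappa^{2/(3-\nu)})\approx\Theta(\kappa^{0.904})$. Both are attained without knowing $\mu$, whereas the periodic Silver schedule pays $\Omega(\kappa)$ and $\Omega(\kappa^2)$. We also find the tight trade-off between the largest overshoot and the iteration count. We then prove that the extra $\log\kappa$ in the known *anytime* bounds for these two metrics is necessary when one schedule must serve every accuracy. Without strong convexity, the optimal exponent of one infinite schedule stopped uniformly at random in $[N,2N)$ is $(3-\nu)/(1+\nu)\approx1.239$. The lower bounds allow negative steps and build on a step-counting theorem of Jeong & Hong (2026). The upper bounds are self-contained.

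## 1 INTRODUCTION

How much step-size acceleration survives when *every* iterate counts? With the Silver schedule of Altschuler & Parrilo (2025a;b), GD reaches relative accuracy $\varepsilon$ in $O(\kappa^\nu\log(1/\varepsilon))$ steps, where $\nu=\log_\rho2$ and $\rho=1+\sqrt2$. Anonymous (2026) proved this optimal up to a power of $\log\kappa$, and Jeong & Hong (2026) removed that power. The complexity of producing one good iterate is therefore known.

Anonymous (2026) also proved *prefix stability*: inside a Silver block, no iterate is farther from the minimizer than the block's input. Thus, in the distance metric, controlling the whole trajectory costs nothing. For the relative function value gap and the relative squared gradient norm, their anytime bound weakens to $O(\kappa^\nu\log(\kappa/\varepsilon))$. Their Appendix F.1 leaves open whether this loss is necessary.

We show that it is, and that the logarithm conceals a polynomial obstruction. In these two metrics, a schedule that never exceeds its initial error cannot halve that error at the Silver rate. Controlling only the cumulative error is cheaper, and leads to two new exponents.

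### 1.1 Problem Setup

We normalize $L=1$. Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$, over all finite $d$. Write $x^\star$ for the minimizer and $f_\star=f(x^\star)$. A *schedule* is a deterministic real sequence $\boldsymbol\eta=(\eta_t)_{t\ge1}$, fixed in advance and possibly depending on $\kappa$. GD iterates $x_t=x_{t-1}-\eta_t\nabla f(x_{t-1})$. We abbreviate $f_t=f(x_t)$, $g_t=\nabla f(x_t)$, and $q_t=\|g_t\|^2$. The relative errors are

$$R_D(t)=\frac{\|x_t-x^\star\|^2}{\|x_0-x^\star\|^2},\qquad R_E(t)=\frac{f_t-f_\star}{f_0-f_\star},\qquad R_G(t)=\frac{q_t}{q_0}.$$

Let $R_M^{\sup}(t)$ be the supremum of $R_M(t)$ over $f\in\mathcal F_{1/\kappa,1}$ and $x_0\ne x^\star$. We study three quantities.

- The **cumulative error** is $J^M_p(\kappa,\boldsymbol\eta)=\sup_{f,x_0}\sum_{t\ge0}R_M(t)^p$. The main case is $p=1$.
- The **bounded-overshoot complexity** $T^M_{\mathsf{os}}(\kappa,\varepsilon,A)$ is the least $N$ for which some schedule has $R_M^{\sup}(N)\le\varepsilon$ and $R_M^{\sup}(t)\le A$ for all $t\le N$.
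- The **anytime complexity** is $T^M_{\boldsymbol\eta}(\kappa,\varepsilon)=\inf\{N:R_M^{\sup}(t)\le\varepsilon\text{ for all }t\ge N\}$.

For $M\in\{E,G\}$, put $\Gamma_E=1$, $\Gamma_G=2$, and

$$\theta_M=\nu+\frac{\Gamma_M(1-\nu)}2,\qquad \theta_{M,p}=\frac{2p}{2p+1-\nu}\,\theta_M. \tag{1.1}$$

Thus $\theta_E=(1+\nu)/2\approx0.893$ and $\theta_G=1$. The constants $c,C>0$ may change between lines. They, and the constants hidden in asymptotic notation, are absolute unless we say otherwise.

### 1.2 Our Contributions

Our first theorem determines the optimal cumulative error.

**Theorem 1.1** (Cumulative error). *Let $M\in\{E,G\}$ and $1\le p<\infty$. For $\kappa\ge2$,*

$$\inf_{\boldsymbol\eta}J^M_p(\kappa,\boldsymbol\eta)=\Theta(\kappa^{\theta_{M,p}}),$$

*with constants depending only on $p$. One positive schedule, depending only on $M$ and $p$, attains the upper bound for every $\kappa$.*

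For $p=1$, unit steps give $O(\kappa)$ in both metrics. The periodic Silver schedule gives $\Omega(\kappa)$ for $E$ and $\Omega(\kappa^2)$ for $G$ (Rem. 3.2), so it does not accelerate under this criterion.

Next, we constrain the largest error instead of the sum.

**Theorem 1.2** (Overshoot versus iteration count). *For $M\in\{E,G\}$, $\kappa\ge2$, $\varepsilon\in(0,\frac12]$, and $A\ge1$,*

$$T^M_{\mathsf{os}}(\kappa,\varepsilon,A)=\Theta\big(\kappa^{\theta_M}A^{-(1-\nu)/2}+\kappa^\nu\log(1/\varepsilon)\big).$$

In particular, staying in the initial sublevel set costs $\Theta(\kappa^{(1+\nu)/2}+\kappa^\nu\log(1/\varepsilon))$ steps. Never exceeding the initial gradient norm costs $\Theta(\kappa+\kappa^\nu\log(1/\varepsilon))$.

The anytime complexity permits arbitrary overshoots before its threshold. Nevertheless, an early threshold for one accuracy delays the threshold for another.

**Theorem 1.3** (The extra logarithm is necessary). *There are absolute $c\in(0,\frac12]$ and $C>0$ with the following property. Let $M\in\{E,G\}$ and $\kappa\ge2$, and let $\boldsymbol\eta$ have $N_1:=T^M_{\boldsymbol\eta}(\kappa,\frac12)<\infty$. Then*

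$$T^M_{\boldsymbol\eta}(\kappa,\varepsilon_1)\ge\varepsilon_1\kappa^{\theta_M},\qquad\text{where }\varepsilon_1=c\exp(-CN_1/\kappa^\nu). \tag{1.2}$$

*Consequently,*

$$\inf_{\boldsymbol\eta}\ \sup_{0<\varepsilon\le1/2}\frac{T^M_{\boldsymbol\eta}(\kappa,\varepsilon)}{\log(1/\varepsilon)}=\Theta(\kappa^\nu\log\kappa). \tag{1.3}$$

So a schedule with $N_1=o(\kappa^\nu\log\kappa)$ needs $\kappa^{\theta_M-o(1)}$ steps for some accuracy $\kappa^{-o(1)}$. It matters that one schedule serves both accuracies. If $\varepsilon$ is known, one can simply stop moving after reaching it.

The table compares these results with the distance bounds of Anonymous (2026, Eq. (2.5)). Exponents are rounded.

| Criterion | $D$ (known) | $E$ | $G$ |
|---|---|---|---|
| Cumulative error, $p=1$ | $O(\kappa^{0.786})$ | $\Theta(\kappa^{0.807})$ | $\Theta(\kappa^{0.904})$ |
| Halving time with $A=1$ | $O(\kappa^{0.786})$ | $\Theta(\kappa^{0.893})$ | $\Theta(\kappa)$ |
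| Anytime ratio (1.3) | $O(\kappa^{0.786})$ | $\Theta(\kappa^{0.786}\log\kappa)$ | $\Theta(\kappa^{0.786}\log\kappa)$ |

Finally, we treat random stopping without strong convexity. Define

$$V_{\boldsymbol\eta}(N)=\sup_{f,x^\star,x_0}\ \frac1N\sum_{t=N}^{2N-1}\frac{f_t-f_\star}{\|x_0-x^\star\|^2},$$

where $f$ ranges over convex 1-smooth functions, in any finite dimension, with a minimizer $x^\star\neq x_0$.

**Theorem 1.4** (Random stopping time). *Let $\gamma=(3-\nu)/(1+\nu)\approx1.239$. The schedule of Thm. 1.1 for $M=E$ and $p=1$ satisfies $V_{\boldsymbol\eta}(N)\le CN^{-\gamma}$ for all $N\ge1$. Every infinite schedule satisfies $\limsup_{N\to\infty}N^\gamma V_{\boldsymbol\eta}(N)\ge c$.*

This exponent lies strictly between the anytime exponent $2/(1+\nu)\approx1.120$ and the non-anytime exponent $1/\nu\approx1.272$.

### 1.3 Related Work

Lower bounds for predefined schedules advanced through Ma & Chen (2026), Jung et al. (2026), Ye & Liu (2026), Liu & Ye (2026), and Anonymous (2026). Jeong & Hong (2026) made them sharp up to constants and allowed real steps. Their step-counting theorem, restated as Thm. 3.1, is the only nonelementary input to our lower bounds.

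The closest work on overshoot concerns the anytime rate for smooth convex functions. Kornowski & Shamir (2024) used one-dimensional examples to show that a long step can ruin the next iterate. Tsai et al. (2026) examined record steps to obtain an anytime lower bound, which Ye & Liu (2026) sharpened to the exponent $2/(1+\nu)$. Our walls and our proof of Thm. 1.4 adapt these ideas. Zhang et al. (2025) attained that exponent by repeating Silver blocks of increasing size, and also obtained an $O(\kappa^{(1+\nu)/2}\log(1/\varepsilon))$ anytime bound under strong convexity. We keep their architecture but change the blocks and the repetition counts.

These analyses bound one iterate at a time. Our main new ingredient bounds all overshoots *together*: on one trajectory, their sum has the same order as the bound for a single overshoot (Prop. 2.4). Its proof starts from the primitive certificates of Zhang & Jiang (2026), in the shifted variables also used by Divilkovskiy (2026).

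## 2 PROOFS OF MAIN RESULTS

We derive the four theorems from the statements below, which are proved in Secs. 3 & 4.

**Tools for the lower bounds.** Let $P_t(\lambda)=\prod_{i\le t}(1-\lambda\eta_i)$. On the quadratic $\lambda x^2/2$, all three relative errors equal $P_t(\lambda)^2$. Given $M$ and a horizon $n$, define the *padded length*

$$\bar n=\begin{cases}n,&R_M^{\sup}(n)<1,\\ n+\kappa^\nu\log\big(2R_M^{\sup}(n)\big),&\text{otherwise.}\end{cases}$$

**Lemma 2.1** (Step budget). *Let $M\in\{D,E,G\}$ and $2\le b\le\kappa$. Then:*

1. *$\sum_{t\le n}\min\{|\eta_t|,b\}\le C\bar n\,b^{1-\nu}$.*
2. *Some $\lambda\in[1/b,2/b]$ satisfies $|P_t(\lambda)|\ge\exp(-C\bar n\,b^{-\nu})$ for all $t\le n$.*

**Lemma 2.2** (Wall). *Let $\kappa\ge2$, and run GD on $f\in\mathcal F_{1/\kappa,1/2}$ from $x_0\ne x^\star$. For a unit vector $u$, put $z_t=\max_{i\le t}\langle u,x_i\rangle$ and $\Delta_t=z_t-z_{t-1}$. Then, for $t\ge1$,*

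$$\Delta_t^2\le4\max\{1,R_E^{\sup}(t)\}(f_0-f_\star),\qquad \Delta_t^2\le16R_G^{\sup}(t)\,q_0.$$

**Proposition 2.3** (Speed limit). *Let $M\in\{E,G\}$, $\kappa\ge2$, and $A\ge1$. If $R_M^{\sup}(t)\le A$ for all $t\le n$ and $|P_n(1/\kappa)|\le\frac34$, then $\bar n\ge c\,\kappa^{\theta_M}A^{-(1-\nu)/2}$.*

**Tools for the upper bounds.** Averaging each Silver step with the unit step gives the *damped Silver blocks*

$$B_0=(),\qquad B_{k+1}=(B_k,\ 1+\rho^{k-1}/2,\ B_k).$$

A **round** of level $k$ is the schedule $(1,B_k)$. It has $2^k$ steps. Since $\rho^2=2\rho+1$, its step sum is

$$\sigma_k=(2^k+\rho^k)/2.$$

Note that $\sigma_0=1$, $\sigma_{k+1}\le\rho\sigma_k$, and $2^k\le(2\sigma_k)^\nu$.

**Proposition 2.4** (Summable overshoot). *Let $f$ be convex and 1-smooth with a minimizer $x^\star$. Suppose the steps from time $m$ to time $e$ form consecutive rounds, each with step sum at most $\sigma$, and with total step sum $S$. Then*

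$$q_e\le q_m,\qquad f_e+Sq_e\le f_m,\qquad 2S(f_e-f_\star)\le\|x_m-x^\star\|^2. \tag{2.1}$$

*Moreover, there are $\xi_t\ge0$, for $m<t\le e$, such that*

$$q_t\le q_m+\xi_t,\qquad f_t\le f_m+\tfrac32\xi_t,\qquad\sum_{m<t\le e}\xi_t\le2\sigma^2(q_m-q_e). \tag{2.2}$$

The last bound does not grow with the number of rounds.

For $f\in\mathcal F_{1/\kappa,1}$, we have $2(f_t-f_\star)\le\kappa q_t$ and $\|x_t-x^\star\|^2\le2\kappa(f_t-f_\star)$. Hence (2.1) gives the **halving property**: if $S\ge\kappa$, then the function value gap and the squared gradient norm both shrink by a factor of at least two. If $S\ge2\kappa$, so does the squared distance.

### 2.1 Proof of Theorem 1.1: Cumulative Error

**Why these exponents?** Informally, steps of size at most $b$ need about $\kappa b^{\nu-1}$ iterations to halve the error. One step of size $b$ can create a relative error of about $b^2\kappa^{\Gamma_M-2}$. If overshoots cannot accumulate, the total is $\kappa b^{\nu-1}+(b^2\kappa^{\Gamma_M-2})^p$, whose minimum over $b$ has order $\kappa^{\theta_{M,p}}$.

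Write $\theta=\theta_{M,p}$ and $\Gamma=\Gamma_M$. In this subsection, constants may depend on $p$. Note that $\nu<\theta<1$.

*Proof of the lower bound.* Let $J=J^M_p(\kappa,\boldsymbol\eta)\ge1$. We may assume $J\le\kappa^\theta$. Then $R_M^{\sup}(t)\le A:=\kappa^{\theta/p}$ for every $t$. The quadratic $x^2/(2\kappa)$ gives $\sum_t|P_t(1/\kappa)|^{2p}\le J$, so some $n\le4^pJ$ has $|P_n(1/\kappa)|\le\frac12$. By Prop. 2.3 and (1.1),

$$4^pJ+\kappa^\nu\log(2\kappa)\ge c\,\kappa^{\theta_M-\theta(1-\nu)/(2p)}=c\,\kappa^\theta.$$

Since $\theta>\nu$, this proves the claim for large $\kappa$. For bounded $\kappa$, use $J\ge1$. □

*Proof of the upper bound.* Put

$$w=\frac{p\Gamma-\nu}{1+p(2-\Gamma)}>0,\qquad s_k=\rho^{(1+w)k}.$$

For $k=0,1,2,\dots$, stage $k$ consists of $\lceil\rho^{wk}\rceil$ rounds of level $k$. Its length is $n_k\asymp\rho^{(\nu+w)k}$, and its step sum is $\asymp s_k$. The choice of $w$ ensures that

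$$\rho^{(\nu+w)k}=\big(\rho^{2k}s_k^{\Gamma-2}\big)^p=s_k^\theta. \tag{2.3}$$

Let $\mathsf{gap}_k$ and $Q_k$ be the function value gap and the squared gradient norm at the start of stage $k$. By (2.1), both are nonincreasing, and for $k\ge1$,

$$\mathsf{gap}_k\lesssim\|x_0-x^\star\|^2/s_k,\qquad Q_k\lesssim\mathsf{gap}_{k-1}/s_k. \tag{2.4}$$

Put $d_k=\min\{1,\kappa/s_k\}$. Strong convexity and $Q_0\le2\,\mathsf{gap}_0$ now give, for all $k\ge0$,

$$\mathsf{gap}_k\lesssim d_k\,\mathsf{gap}_0,\qquad Q_k\lesssim d_k\,\mathsf{gap}_0/s_k,\qquad Q_k\lesssim d_kQ_0.$$

Apply (2.2) to the whole of stage $k$. Since $\sum\xi_t^p\le(\sum\xi_t)^p$, the iterates produced in this stage satisfy

$$\sum_t(f_t-f_\star)^p\lesssim n_k\,\mathsf{gap}_k^p+(\sigma_k^2Q_k)^p,\qquad\sum_tq_t^p\lesssim n_kQ_k^p+(\sigma_k^2Q_k)^p. \tag{2.5}$$

By (2.3), the stage contributes $O(s_k^\theta d_k^p)$ to $\sum_tR_M(t)^p$. The $s_k$ grow geometrically and $0<\theta<p$. Therefore $\sum_ks_k^\theta\min\{1,\kappa/s_k\}^p\lesssim\kappa^\theta$. □

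### 2.2 Proof of Theorem 1.2: Bounded Overshoot

*Proof of the lower bound.* A feasible schedule of length $N$ has $\bar N=N$ and $P_N(\lambda)^2\le\varepsilon\le\frac12$ on $[1/\kappa,1]$. Prop. 2.3 gives the first term. Lem. 2.1(2) with $b=\kappa$ gives $N\gtrsim\kappa^\nu\log(1/\varepsilon)$. □

*Proof of the upper bound.* For $j\ge0$, put $S_j=\min\{2^j,\kappa\}$ if $M=E$, and $S_j=\kappa$ if $M=G$. Stage $j$ uses the highest level whose step sum $\sigma$ satisfies

$$\sigma\le\max\Big\{1,\ \min\big\{S_j,\sqrt{2^jA/12}\big\}\Big\},$$

and consists of $\lceil S_j/\sigma\rceil$ rounds of that level. Its length is

$$O(S_j\sigma^{\nu-1})=O\big(S_j^\nu+S_j(2^jA)^{-(1-\nu)/2}\big).$$

Stop after $\lceil\log_2(1/\varepsilon)\rceil$ stages with $S_j=\kappa$. By the halving property, the relative error is then at most $\varepsilon$. The terms $S_j^\nu$ sum to $O(\kappa^\nu\log(1/\varepsilon))$. The other terms sum, even over all $j\ge0$, to $O(\kappa^{\theta_M}A^{-(1-\nu)/2})$.

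It remains to bound the overshoot. Define $\mathsf{gap}_j$ and $Q_j$ as before. If stage $j$ has level zero, each of its iterates ends a round, so its relative errors are at most one. Otherwise, $\sigma^2\le2^jA/12$.

If $M=G$, then $Q_j\le2^{-j}Q_0$, and (2.2) gives $q_t\le3\sigma^2Q_j\le AQ_0$.

If $M=E$, then $j\ge1$, and (2.1) gives $Q_j\le(\mathsf{gap}_{j-1}-\mathsf{gap}_j)/S_{j-1}$. Hence

$$f_t-f_\star\le\mathsf{gap}_j+3\sigma^2Q_j\le\max\{1,3\sigma^2/S_{j-1}\}\,\mathsf{gap}_{j-1}.$$

Every stage with index at least $\lceil\log_2\kappa\rceil$ halves the gap, so $\mathsf{gap}_{j-1}/S_{j-1}\le2^{2-j}\mathsf{gap}_0$. Thus $f_t-f_\star\le A\,\mathsf{gap}_0$. □

### 2.3 Proof of Theorem 1.3: Anytime Lower Bound

The first $N_1$ iterates may overshoot freely. We keep them on a line and hide the minimizer slightly off that line. GD must then explore a fresh direction at a time when overshoots are forbidden.

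*Proof of (1.2).* For $\kappa<12$, the claim follows from $T^M_{\boldsymbol\eta}\ge1$ once $c\le1/12$. Let $\kappa\ge12$. By Lem. 2.1(2) with $n=N_1$ and $b=\kappa/2$, some $\lambda\in[2/\kappa,4/\kappa]$ satisfies

$$|P_t(\lambda)|\ge\ell:=\exp(-C_1N_1/\kappa^\nu)\qquad(t\le N_1),$$

where $C_1$ is absolute. Fix a smooth $W:\mathbb R^2\to\mathbb R$ that vanishes outside the unit disc and equals the second coordinate on the disc of radius $\frac12$. Fix $c_0\in(0,\frac12)$ with $c_0\|\nabla^2W\|\le\frac12$ everywhere. Define

$$f(x)=\tfrac\lambda2\|x\|^2-c_0\lambda\ell^2W(x/\ell),\qquad x_0=(1,0).$$

The Hessian of $f$ has eigenvalues in $[\lambda/2,3\lambda/2]\subseteq[1/\kappa,1/2]$, and the minimizer is $x^\star=(0,c_0\ell)$. By induction, $x_t=(P_t(\lambda),0)$ for $t\le N_1$.

This function has condition number at most three, so $R_D\le9R_M$ on it. Since $\|x_0-x^\star\|^2\le2$,

$$\|x_t-x^\star\|^2\le18R_M^{\sup}(t). \tag{2.6}$$

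In particular, $\|g_t\|\le18/\kappa$ for $t\ge N_1$. Also, $f_0-f_\star\le6/\kappa$ and $q_0\le16/\kappa^2$.

Apply Lem. 2.2 with $u=(0,1)$, so that $z_{N_1}=0$. For $t>N_1$, the lemma gives $\Delta_t\le12\kappa^{-\Gamma_M/2}$. We also have $\Delta_t\le|\eta_t|\|g_{t-1}\|$. With $b=2\kappa^{1-\Gamma_M/2}\in[2,\kappa]$, these bounds imply

$$\Delta_t\le\frac{18}\kappa\min\{|\eta_t|,b\}.$$

Put $\varepsilon_1=c\ell^2$ with $c\le c_0^2/72$. We may assume that $N_2=T^M_{\boldsymbol\eta}(\kappa,\varepsilon_1)$ is finite. By (2.6), $z_{N_2}\ge c_0\ell/2$. Lem. 2.1(1) at horizon $N_2$ then yields

$$c_0\ell/2\le\sum_{N_1<t\le N_2}\Delta_t\lesssim N_2b^{1-\nu}/\kappa\lesssim N_2\kappa^{-\theta_M}.$$

As $\ell\le1$, this proves (1.2) for small enough $c$. □

*Proof of (1.3).* Suppose the supremum in (1.3) equals $v\kappa^\nu<\infty$. Then $N_1\le v\kappa^\nu$, and (1.2) gives

$$c\,e^{-Cv}\kappa^{\theta_M-\nu}\le v\big(\log(1/c)+Cv\big).$$

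This forces $v\gtrsim\log\kappa$. Conversely, a periodic Silver schedule satisfies $T^M_{\boldsymbol\eta}(\kappa,\varepsilon)\le6\kappa^\nu\lceil\log_2(\kappa^{\Gamma_M}/\varepsilon)\rceil$ for all $\varepsilon\le\frac12$ (Anonymous, 2026, Cor. F.2). □

### 2.4 Proof of Theorem 1.4: Random Stopping Time

*Proof of the upper bound.* Here $w=(1-\nu)/2$. Write $r=\|x_0-x^\star\|$. Eqs. (2.4) & (2.5) do not use strong convexity. Together with $\mathsf{gap}_0\le r^2/2$ and $Q_0\le r^2$, they give $\mathsf{gap}_k\lesssim r^2/s_k$ and $Q_k\lesssim r^2/s_k^2$. Hence the gaps in stage $k$ sum to $O(r^2\rho^{-(1-\nu)k})$. If stage $k$ produces $x_N$, then $N\lesssim\rho^{(1+\nu)k/2}$. Therefore

$$\sum_{t\ge N}(f_t-f_\star)\lesssim r^2\rho^{-(1-\nu)k}\lesssim r^2N^{-2(1-\nu)/(1+\nu)}=r^2N^{1-\gamma}.\qquad\square$$

*Proof of the lower bound.* We may assume $V_{\boldsymbol\eta}(n)\le\frac12n^{-\gamma}$ for all large $n$. For such $n$, every instance satisfies

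$$f_n-f_\star\le\tfrac12n^{1-\gamma}\|x_0-x^\star\|^2. \tag{2.7}$$

In this proof, let $z_n=\max_{0\le i\le n}\sum_{t\le i}\eta_t$, $\Delta_n=z_n-z_{n-1}$, and $b_n=\max\{2,\Delta_1,\dots,\Delta_n\}$.

Consider the function equal to $x^2/2$ for $x\le1$ and to $x-\frac12$ for $x\ge1$. From $x_0=1+2z_{2N}$, all iterates through time $2N$ are at least $1+z_{2N}$. Thus

$$V_{\boldsymbol\eta}(N)\ge1/(2+4z_{2N}). \tag{2.8}$$

From $x_0=1+z_{n-1}$, we get $x_n=1-\Delta_n$ whenever $\Delta_n>0$. So (2.7) gives, for large $n$,

$$\Delta_n\le1+n^{(1-\gamma)/2}(1+z_n). \tag{2.9}$$

Now take $\kappa=n^{5/4}$. On $\mathcal F_{1/\kappa,1}$, (2.7) implies $R_D^{\sup}(n)\le\kappa$. Since $5\nu/4<1$, we have $\bar n\lesssim n$. For $t\le n$, we have $\Delta_t\le\min\{|\eta_t|,b_n\}$. If $b_n\le\kappa$, apply Lem. 2.1(1) with $b=b_n$. Otherwise, use $\Delta_t\le(b_n/\kappa)\min\{|\eta_t|,\kappa\}$ and apply it with $b=\kappa$. The two cases give, respectively,

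$$z_n\lesssim nb_n^{1-\nu}\qquad\text{and}\qquad z_n\lesssim b_nn^{1-5\nu/4}. \tag{2.10}$$

Consider a large $n$ with $\Delta_n=b_n$. Then (2.9) gives $b_n\lesssim n^{(1-\gamma)/2}z_n$. Since $(\gamma-1)/2>0.11$ and $1-5\nu/4<0.02$, the second case of (2.10) is impossible. The first case gives $b_n^\nu\lesssim n^{(3-\gamma)/2}$, that is, $b_n\lesssim n^{2/(1+\nu)}$.

The sequence $b_n$ increases only when $\Delta_n=b_n$, so this bound holds for all large $n$. In particular, $b_n\le n^{5/4}$ eventually. The first case of (2.10) then gives $z_n\lesssim n^\gamma$, and (2.8) finishes the proof. □

## 3 STEP COUNTING AND CONSTRUCTION OF WALLS

### 3.1 From Step Counts to a Step Budget

**Theorem 3.1** (Jeong & Hong, 2026, Theorem 2.2). *There is an absolute $C$ with the following property. If $\kappa>1$ and a real schedule of length $n\ge1$ has $R_D^{\sup}(n)<1$, then $\#\{t\le n:\eta_t\ge s\}\le Cns^{-\nu}$ for all $0<s\le\kappa$.*

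A cumulative guarantee need not provide one early time at which all instances have contracted. We therefore pad the schedule before applying this theorem. We then change the metric by the repetition trick (Anonymous, 2026; Liu & Ye, 2026), and average over quadratics as Jeong & Hong do.

*Proof of Lem. 2.1.* Let $\Lambda=R_M^{\sup}(n)$. If $\Lambda\ge1$, append $\lceil\log_2(2\Lambda)\rceil$ rounds, each with step sum in $[2\kappa,2\rho\kappa]$. By the halving property, the extended schedule has worst-case error at most $\frac12$. Its length is $O(\bar n)$, and both claims pass from it to its prefixes. So we may assume $\Lambda<1$.

Repeat the schedule $j$ times. Since $R_D\le\kappa^2R_M$, the result has distance error at most $\kappa^2\Lambda^j$, which is below one for large $j$. Apply Thm. 3.1, divide by $j$, and integrate over $0<s\le b$. This gives

$$\sum_{t\le n,\ \eta_t>0}\min\{\eta_t,b\}\lesssim nb^{1-\nu}. \tag{3.1}$$

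Write $\log^-x=\max\{0,-\log x\}$, and average $\log^-|1-\lambda\eta|$ uniformly over $\lambda\in[1/b,2/b]$. The average is zero for $\eta\le0$, and at most $4\eta/b$ for $0<\eta\le b/4$. For $\eta>b/4$, it is at most $8$, because $\int_0^\infty\log^-|1-s|\,ds=2$. By (3.1), some $\lambda$ in this interval satisfies

$$\sum_{t\le n}\log^-|1-\lambda\eta_t|\lesssim nb^{-\nu}.$$

This proves the second claim.

Since $\lambda\in[1/\kappa,1]$, we have $|P_n(\lambda)|<1$. Hence $\sum_{\eta_t<0}\log(1+\lambda|\eta_t|)\lesssim nb^{-\nu}$. Each summand is at least $(\log2)\min\{|\eta_t|,b\}/b$. Together with (3.1), this proves the first claim. □

### 3.2 Walls and the Speed Limit

When GD sets a new record in some direction, we can place a steep wall at the previous record. No earlier iterate detects it.

*Proof of Lem. 2.2.* Assume $\Delta_t>0$, and define

$$\tilde f(x)=f(x)+\tfrac14\max\{0,\langle u,x\rangle-z_{t-1}\}^2.$$

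Then $\tilde f\in\mathcal F_{1/\kappa,1}$. Its values and gradients agree with those of $f$ at $x_0,\dots,x_{t-1}$, so both functions generate the same $x_t$. Its minimum satisfies $f_\star\le\tilde f_\star\le f_0$. Therefore

$$\tfrac14\Delta_t^2\le\tilde f(x_t)-f_\star\le R_E^{\sup}(t)(f_0-\tilde f_\star)+(\tilde f_\star-f_\star)\le\max\{1,R_E^{\sup}(t)\}(f_0-f_\star).$$

Similarly, $\tfrac12\Delta_t=\|\nabla\tilde f(x_t)-\nabla f(x_t)\|\le2\sqrt{R_G^{\sup}(t)\,q_0}$. □

*Proof of Prop. 2.3.* Apply Lem. 2.2 to $f(x)=x^2/(2\kappa)$ with $x_0=1$ and $u=-1$. This gives $\Delta_t\le b/\kappa$ for $t\le n$, where $b=4\sqrt A\,\kappa^{1-\Gamma_M/2}$. Put $b'=\min\{b,\kappa\}\ge2$.

Let $n'\le n$ be the first time with $x_{n'}\le\frac34$, so that $\sum_{t\le n'}\Delta_t\ge\frac14$. Fix $t\le n'$, and let $a=\min_{i<t}x_i\in(\frac34,1]$. If $\eta_t\le\kappa$, then $x_t\ge a(1-\eta_t/\kappa)$, so $\Delta_t\le|\eta_t|/\kappa$. Otherwise, $|\eta_t|/\kappa>1$. In both cases, $\min\{\Delta_t,1\}\le\min\{|\eta_t|,b'\}/\kappa$. Summing and applying Lem. 2.1(1) gives

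$$\kappa/4\le\sum_{t\le n}\min\{|\eta_t|,b'\}\lesssim\bar n\,b^{1-\nu}.$$

The claim follows because $1-(1-\nu)(1-\Gamma_M/2)=\theta_M$. □

**Remark 3.2** (Periodic Silver). Choose $k\ge0$ with $\kappa/(2\rho)<\rho^k\le\kappa/2$. The periodic Silver schedule of Anonymous (2026) begins with positive steps summing to $\rho^k-1$, followed by the step $1+\rho^{k-1}$. On the quadratic above, that step starts from a point at least $\frac12$ and has $\Delta_t\ge1/(4\rho^2)$. By Lem. 2.2, this schedule has $J^M_1\ge\max\{1,R_M^{\sup}(t)\}\gtrsim\kappa^{\Gamma_M}$.

## 4 DAMPED SILVER BLOCKS AND SUMMABLE OVERSHOOT

We now prove Prop. 2.4. Damping leaves a surplus in the certificate at every joining step. We will see that this surplus pays for all the iterates in the block preceding that step.

### 4.1 A Certificate for One Join

Let $f$ be convex and 1-smooth. Put $y_t=x_t-g_t$ and $\varphi_t=f_t-q_t/2$. For the minimizer, put $y_\star=x^\star$ and $\varphi_\star=f_\star$. The standard inequality $f_j\ge f_t+\langle g_t,x_j-x_t\rangle+\frac12\|g_j-g_t\|^2$ (Nesterov, 2018, Theorem 2.1.5) becomes

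$$\varphi_j\ge\varphi_t+\langle g_t,y_j-y_t\rangle. \tag{4.1}$$

Consider a block of positive steps with iterates $x_i,\dots,x_e$. Set $\omega_t=\eta_{t+1}$ for $i\le t<e$, and $\omega_e=1$. Its *weight* is $\sigma=\sum_t\omega_t$; in particular, $B_k$ has weight $\sigma_k$. Its certificate is

$$\mathcal P=\sum_{t=i}^e\big[2\omega_t(\varphi_t-\varphi_e)+\omega_t(2-\omega_t)q_t\big]-\sigma^2q_e.$$

For any index $j$, including $\star$, telescoping squared distances gives

$$\|x_i-y_j\|^2-\|y_e-y_j\|^2=\sum_{t=i}^e\big[2\omega_t\langle g_t,y_t-y_j\rangle+\omega_t(2-\omega_t)q_t\big].$$

By (4.1), it follows that

$$\mathcal P\le\|x_i-y_j\|^2-\|y_e-y_j\|^2+2\sigma(\varphi_j-\varphi_e)-\sigma^2q_e. \tag{4.2}$$

The bound $Z\ge0$ below is the known concatenation inequality (Zhang & Jiang, 2026; Divilkovskiy, 2026, Lemma A.1). We include its short proof.

**Lemma 4.1** (One join). *Suppose a step of size $1+h$ from $x_m$ is followed by a block of weight $\sigma>h\ge0$ that ends at $x_e$ and has $\mathcal P\ge0$. Put $F=\varphi_m-\varphi_e$. Then*

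$$Z:=(\sigma-h)F+h^2q_m-\sigma^2q_e\ge0,\qquad q_e\le q_m.$$

*If $h=0$, then also $\mathcal P\le\sigma^2(q_m-q_e)$.*

*Proof.* Let $v=y_m-y_e$. The block starts at $y_m-hg_m$. Taking $j=m$ and $j=e$ in (4.2) gives

$$\mathcal P+\sigma^2q_e\le h^2q_m-\|v\|^2+2\sigma F,\qquad\mathcal P+\sigma^2q_e\le\|v-hg_m\|^2. \tag{4.3}$$

By (4.1), $F\le\langle g_m,v\rangle$. Averaging the two inequalities therefore gives $Z\ge\mathcal P\ge0$. The first one also gives

$$\mathcal P+\sigma^2q_e\le(\sigma^2+h^2)q_m-\|v-\sigma g_m\|^2.$$

This proves the claim for $h=0$. It also proves $q_e\le q_m$ whenever $\|v-\sigma g_m\|\ge h\|g_m\|$. In the remaining case,

$$\|v-hg_m\|\le\|v-\sigma g_m\|+(\sigma-h)\|g_m\|\le\sigma\|g_m\|,$$

and the second inequality in (4.3) gives $q_e\le q_m$. □

### 4.2 Charging Every Iterate to the Certificate

**Lemma 4.2** (Overshoot inside a block). *Let $x_i,\dots,x_e$ be the iterates of $B_k$ from any starting point. There are $\xi_i,\dots,\xi_e\ge0$ such that*

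$$q_t\le q_e+\xi_t,\qquad\varphi_t\le\varphi_e+(\sigma_k-1)q_e+\xi_t,\qquad\sum_{t=i}^e\xi_t\le2\mathcal P.$$

*In particular, $\mathcal P\ge0$.*

*Proof.* We induct on $k$. For $k=0$, we have $i=e$ and $\mathcal P=0$, so take $\xi_e=0$.

For $B_{k+1}$, write $n=2^k$, $\sigma=\sigma_k$, and $h=\rho^{k-1}/2$. Damping enters through the identity

$$\sigma-\rho h=n/2. \tag{4.4}$$

For undamped Silver blocks, the left side would be zero.

The left copy of $B_k$ has the $n$ iterates $x_i,\dots,x_m$, and the right copy has $x_{m+1},\dots,x_e$. By induction, their certificates $\mathcal P_{\mathsf L}$ and $\mathcal P_{\mathsf R}$ are nonnegative. Lem. 4.1 gives $Z\ge0$ and $\delta:=q_m-q_e\ge0$. The definition of $Z$ rearranges to

$$F-(\sigma+h)q_e=\frac{Z-h^2\delta}{\sigma-h}\le\frac{2Z}n, \tag{4.5}$$

where the inequality uses (4.4).

In the joined block, $\omega_m=1+h$ and the weight is $2\sigma+h$. Expanding the three certificates and substituting the identity in (4.5), we obtain

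$$\begin{aligned}\mathcal P-\mathcal P_{\mathsf L}-\mathcal P_{\mathsf R}&=(\sigma+h)\big[2F+(\sigma-h)q_m-(3\sigma+h)q_e\big]\\&=\frac{\sigma+h}{\sigma-h}\Big[2Z+\big((\sigma-h)^2-2h^2\big)\delta\Big]\\&\ge2Z+\tfrac12n\sigma\delta.\end{aligned} \tag{4.6}$$

The last line uses $(\sigma-h)^2-2h^2=(\sigma-\rho h)(\sigma+h/\rho)$ and (4.4).

Let $\xi'_t$ be the numbers supplied by induction. On the right copy, keep $\xi_t=\xi'_t$. On the left copy, set

$$\xi_t=\xi'_t+\sigma\delta+2Z/n.$$

The total increase is $n\sigma\delta+2Z$, so (4.6) gives $\sum_t\xi_t\le2\mathcal P$.

The pointwise bounds on the right copy are immediate. On the left copy, $q_t\le q_e+\delta+\xi'_t\le q_e+\xi_t$ because $\sigma\ge1$. Finally, (4.5) gives

$$\varphi_t\le\varphi_e+F+(\sigma-1)(q_e+\delta)+\xi'_t\le\varphi_e+(2\sigma+h-1)q_e+\xi_t.\qquad\square$$

### 4.3 Telescoping over Rounds

*Proof of Prop. 2.4.* First consider one round, from time $m$ to time $e$, with step sum $\sigma$. Its block has iterates $x_{m+1},\dots,x_e$. Lems. 4.1 & 4.2, with $h=0$, give

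$$q_e\le q_m,\qquad\varphi_e+\sigma q_e\le\varphi_m,\qquad\sum_t\xi_t\le2\sigma^2(q_m-q_e).$$

The first two inequalities imply $f_e+\sigma q_e\le f_m$. By Lem. 4.2, every iterate of the block satisfies $q_t\le q_m+\xi_t$ and

$$f_t=\varphi_t+\tfrac12q_t\le\varphi_e+\sigma q_e+\tfrac32\xi_t\le f_m+\tfrac32\xi_t.$$

The block starts at $y_m$. Thus (4.2) with $j=\star$, together with $\mathcal P\ge0$ and $\sigma\ge1$, gives

$$2\sigma(f_e-f_\star)\le\|y_m-x^\star\|^2-\|y_e-x^\star\|^2.$$

Now consider consecutive rounds. Both $f_t$ and $q_t$ are nonincreasing along their endpoints. Hence the pointwise bounds remain valid with $m$ replaced by the start of the first round. The decrements of $q_t$, of $f_t$, and of $\|y_t-x^\star\|^2$ telescope. Lastly, $\|y_m-x^\star\|\le\|x_m-x^\star\|$, by (4.2) for the empty block at $x_m$. This proves (2.1) and (2.2). □

## 5 CONCLUSION

Under strong convexity, the three standard error metrics have the same complexity at a prescribed endpoint. They separate once intermediate iterates matter. For function values and gradient norms, we determined the optimal cumulative error, the cost of a given overshoot bound, and the optimal anytime ratio, each up to constant factors. In particular, no deterministic predefined schedule extends the distance guarantee of Anonymous (2026) to either metric.

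Two questions remain. For $p<1$, many small overshoots can cost more than one large overshoot, and our upper-bound argument does not apply. Our lower bounds also leave out randomized and adaptive step sizes, which can beat the Silver exponent (Divilkovskiy, 2026).

## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been formally verified.
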